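\documentclass[10pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{Theorem}{Theorem}
\newtheorem{Assumption}{Assumption}
\newtheorem{Lemma}{Lemma}
\newtheorem{Remark}{Remark}

\def\Real{\mathbb{R}}
\def\Comp{\mathbb{C}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\Ec{\mathcal{E}}
\def\Fc{\mathcal{F}}
\def\Gc{\mathcal{G}}
\def\Nc{\mathcal{N}}
\def\Ncb{\overline{\mathcal{N}}}
\def\Oc{\mathcal{O}}
\def\Vc{\mathcal{V}}
\def\Xc{\mathcal{X}}
\def\uno{\mathbf{1}}
\def\col{\textnormal{col}}
\def\tr{\textnormal{tr}}
\def\o{\omega}
\def\g{\gamma}
\def\xb{\mathbf{x}}
\def\xh{\widehat{\mathbf{x}}}
\def\yb{\mathbf{y}}
\def\zb{\mathbf{z}}
\def\ab{\mathbf{a}}
\def\ub{\mathbf{u}}
\def\eb{\mathbf{e}}
\def\fb{\mathbf{f}}
\def\gb{\mathbf{g}}

\begin{document}

\title{Near-optimal distributed filtering with Markovian link failures for every number of communication steps}
\author{Claude}
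\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we compare a distributed Kalman filter with the best protocol that can run on the same unreliable network. The system is linear, time-invariant, jointly detectable and controllable from the noise. The network is a strongly connected digraph whose failures, possibly asymmetric and correlated, are driven by a stationary irreducible finite Markov chain. Competing protocols have unlimited packets; they are arbitrary in the Gaussian case and affine otherwise. For every number $\g$ of communication steps per sample, the filter is asymptotically unbiased and mean square bounded as soon as some protocol is mean square bounded, and a cut condition decides when this happens. If the nodes also relay a window of $O(1+\log(1/\varepsilon))$ measurements per sensor, the excess error over the centralized filter is within a factor $1+\varepsilon$ of the smallest possible, for all $\g$ at once. The stability threshold and the optimal decay exponent in $\g$ are also attained with scalar packets. When the eigenvalues of modulus at least one are semisimple, the filter is optimal up to a constant for every pattern of losses and delays. Finally, in the Gaussian case we find the exact threshold when a bounded number of nodes is controlled by an omniscient attacker.
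\end{abstract}

{\bf Keywords}: Filtering, Sensor networks, Stochastic systems, packet losses.

\section{Introduction}\label{sec:intro}

In distributed filtering every node of a network must track the state of a system that it may be unable to observe alone. Many discrete-time algorithms alternate a local correction with $\g$ exchanges among neighbors. The nodes may average state estimates \cite{BCD21}, virtual outputs \cite{BBCD25}, measurements \cite{Qian} or information pairs \cite{BC14,Hu}. Since $\g$ measures the communication effort, one wants to know how large it must be for the error to stay bounded, and what accuracy a given $\g$ can buy.

Link failures make both questions harder. The filter of \cite{Liu} has a stochastically bounded error. The recent observer of \cite{DoLee} converges almost surely on random digraphs, for noiseless systems with a small enough discretization step. Our starting point is the work of Battilotti, Cacace and d'Angelo \cite{BCD23} on undirected graphs with symmetric, independent failures. Their main result \cite[Theorem 3]{BCD23} states that their distributed Kalman filter (DKF) is asymptotically unbiased and mean square bounded when $\g$ exceeds some $\g_0$. They also give sufficient bounds on $\g$ and prove convergence to the centralized covariance as $\g\to\infty$. Asymmetric and correlated failures, delays and attacks are left open. The DKF can need many steps: on a ring of $N$ nodes it needs order $N^2$ of them for a problem that can be solved with one (Section \ref{sec:examples}).

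Exact limits have been studied for remote estimation. For one sensor, \cite{Dana,Gupta} give a recursive protocol that is optimal for every loss pattern, and a stability condition of max-cut type that covers correlated and Markovian losses. Necessary and sufficient conditions for two sensors linked to a controller are found in \cite{GMB}, where extensions are also indicated. With several sensors, \cite{CS11} shows that the optimal error cannot in general be reached over channels of limited bandwidth. The age of information is used in \cite{MRBS} to design observers on time-varying graphs. For networks with malicious nodes, \cite{MS19} gives separate necessary and sufficient conditions on reliable links, and \cite{MS18} gives a sufficient condition on erasure links.

In this paper we allow any placement of the sensors on a strongly connected digraph. We analyze a filter, different from the DKF, and compare it with all protocols (all affine protocols if the model is not Gaussian). Under the detectability, controllability and Markov assumptions of Section \ref{sec:problem}, which include the setting of \cite{BCD23}, we obtain the following.
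\begin{itemize}
\item The condition $\g>\g_0$ is replaced by a necessary and sufficient one, which no protocol can improve (Theorem \ref{th:threshold}). It is attained by exchanging one estimate and one $n\times n$ matrix, with no knowledge of the graph, of the other sensors or of the failure law.
\item With a finite window of relayed measurements, the excess error over the centralized filter is at most $1+\varepsilon$ times the optimal one. The same window works for all $\g$, although the optimal excess vanishes exponentially in $\g$ (Theorem \ref{th:main}). This is our main result.
\item The threshold and the exponent are attained even if each node broadcasts one real number per step, where the DKF broadcasts $n$ (Theorem \ref{th:scalar}).
\item For Gaussian models, the exact threshold extends to omniscient attackers that control a bounded number of nodes (Theorem \ref{th:attack}).
\end{itemize}
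The cut condition has the form suggested by \cite{Dana,Gupta,GMB}. We derive it from a two-sided error bound that holds for each pattern of losses and delays (Theorem \ref{th:path}). If the eigenvalues of modulus at least one are semisimple, this bound gives optimality up to a constant without the Markov assumption.

Section \ref{sec:problem} sets up the model and Section \ref{sec:filter} describes the filter. The results are stated in Section \ref{sec:analysis} and compared with the DKF in Section \ref{sec:examples}. The longer proofs are in the appendices.

\paragraph*{Notation and preliminaries}
We write $\rho(M)$ for the spectral radius, $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $v^*$ for the conjugate transpose and $\uno_{\{\cdot\}}$ for an indicator. Symmetric matrices are compared in the semidefinite order. The size of the largest Jordan block of an eigenvalue $\lambda$ is $n_\lambda$, and $\lambda$ is semisimple if $n_\lambda=1$. A filter with error $\eb_t$ is asymptotically unbiased if $\E[\eb_t]\to0$, and mean square bounded if $\sup_t\E\|\eb_t\|^2<\infty$. The letter $c$ denotes positive constants that may change from line to line and never depend on time or on the realized failures.

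\section{Problem statement and assumptions}\label{sec:problem}

Consider the system
\begin{equation}\label{eq:system}
\xb_{t+1}=A\xb_t+\fb_t,\qquad \yb^{(j)}_t=C_j\xb_t+\gb^{(j)}_t,\quad j\in\Vc=\{1,\dots,N\},
\end{equation}
with $\xb_t\in\Real^n$ and measurements at times $t\ge1$. The vectors $\xb_0$, $\fb_t$, $\gb^{(j)}_t$ are mutually independent and square integrable. The noises have zero mean and covariances $Q$ and $R_j>0$. We put $C=\col_j(C_j)$, $G_j=C_j^\top R_j^{-1}C_j$ and $G=\sum_jG_j$. A node with $C_j\ne0$ is a \emph{sensor}, and there is at least one. In the digraph $\Gc=(\Vc,\Ec)$ an arc $(j,i)$ lets $j$ transmit to $i$. The set of in-neighbors of $i$ is $\Nc^{(i)}$, and $\Ncb^{(i)}=\Nc^{(i)}\cup\{i\}$ has $\bar\nu^{(i)}$ elements.

\begin{Assumption}\label{ass:graph}
$\Gc$ is strongly connected.
\end{Assumption}
\begin{Assumption}\label{ass:system}
$(C,A)$ is detectable and $(A,Q^{1/2})$ is controllable.
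\end{Assumption}
It is classical \cite{AM} that under Assumption \ref{ass:system} the error covariance $P_t$ of the centralized Kalman filter tends to a matrix $P_\infty>0$, and that $A_C=(I-P_\infty G)A$ satisfies $\rho(A_C)<1$.

Period $t\geq1$ begins with the measurements $\yb_t^{(j)}$, continues with the communication steps $(t-1)\g+1,\dots,t\g$, and ends with the estimates of $\xb_t$. A \emph{delivery} $(j,l,k,k')$, with $(j,l)\in\Ec$ and $k\le k'$, means that the packet sent by $j$ at the start of step $k$ reaches $l$ at the end of step $k'$. The receiver knows $k$ and the arc. The \emph{pattern} $\o$ is the set of all deliveries. It is always independent of $\xb_0$ and of the noises. Its law is arbitrary unless we invoke the next assumption.

\begin{Assumption}\label{ass:markov}
There is a stationary irreducible Markov chain $\xi_k$ on a finite set $Z$, with transition matrix $\Pi$, and there are sets $\Ec(z)\subseteq\Ec$, $z\in Z$, whose union is $\Ec$. The deliveries are the $(j,l,k,k)$ with $(j,l)\in\Ec(\xi_k)$.
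\end{Assumption}
We say that the arcs of $\Ec(\xi_k)$ \emph{work} at step $k$. A set $U\subseteq\Vc$ is \emph{isolated} in state $z$ if no arc of $\Ec(z)$ enters $U$ from outside. Let $\Pi_U$ be the principal submatrix of $\Pi$ indexed by these states, and let
\[
r_U=\rho(\Pi_U),
\]
with $r_U=0$ if there are none. By irreducibility, $r_U<1$ whenever some arc of $\Ec$ enters $U$. In the model of \cite{BCD23} each undirected edge works independently with probability $p_\beta\in(0,1)$. There $r_U=(1-p_\beta)^{|\partial U|}$, where $\partial U$ is the set of edges with exactly one end in $U$.

From now on we fix the node $i$ whose estimate is studied. A \emph{journey} is a sequence of deliveries $(j_{h-1},j_h,k_h,k_h')$, $h=1,\dots,\ell$, with $k_h'<k_{h+1}$. It leaves $j_0$ at step $k_1$ and reaches $j_\ell$ at step $k'_\ell$. For $j\ne i$, let $s$ be the last period in which a journey leaves $j$ and reaches $i$ by step $t\g$, with $s=0$ if there is none. The \emph{age} of $j$ is $\tau_j(t)=t-s$, and $\tau_i(t)=0$.

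In a \emph{protocol}, the packets and estimates of a node are functions of its measurements so far, of the packets it has received and of $\o$. Packets may have any size and may differ between neighbors. If $\xb_0$ and the noises are not all Gaussian, we require these functions to be affine for each $\o$. The estimate of node $i$ at time $t$ depends on the measurements only through
\begin{equation}\label{eq:data}
\{\yb^{(j)}_s:\ j\in\Vc,\ 1\le s\le t-\tau_j(t)\}.
\end{equation}
Let $m_t(\o)$ be the mean square error of the best affine estimate of $\xb_t$ from \eqref{eq:data}. Given $\o$, no protocol has a smaller error, and forwarding all the data attains it. Hence the smallest possible excess over the centralized filter is
\[
\Delta^\star(\g)=\limsup_{t\to\infty}\E[m_t]-\tr P_\infty\in[0,\infty].
\]

\section{Distributed Kalman filter with stored packets}\label{sec:filter}

The algorithm is given in Fig.~\ref{fig:alg}. Let $\Gamma(S)=ASA^\top+Q$. By controllability $(A\ \ Q^{1/2})$ has full row rank, so $\Gamma$ preserves positive definiteness. Fix $\alpha>1$ such that $\alpha|\lambda|^2<1$ for all eigenvalues of $A$ with $|\lambda|<1$. Node $i$ stores a pair $(\ab^{(ij)},S^{(ij)})$ for each $j\in\Ncb^{(i)}$. At any moment its \emph{fused pair} is
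\begin{equation}\label{eq:fuse}
\Sigma^{(i)}=\Big(\frac1{\bar\nu^{(i)}}\sum_{j\in\Ncb^{(i)}}(S^{(ij)})^{-1}\Big)^{-1},\qquad
\ub^{(i)}=\frac{\Sigma^{(i)}}{\bar\nu^{(i)}}\sum_{j\in\Ncb^{(i)}}(S^{(ij)})^{-1}\ab^{(ij)}.
\end{equation}
The window length $L\ge0$ is a parameter. If $L\ge1$, each sensor $j$ also computes
\begin{equation}\label{eq:z}
\zb^{(j)}_t=A_C\zb^{(j)}_{t-1}+P_\infty C_j^\top R_j^{-1}\yb^{(j)}_t,
\end{equation}
with $\zb_s^{(j)}=0$ and $\yb_s^{(j)}=0$ for $s\le0$. Its \emph{record} of time $t$ is
\[
\big(j,\ t,\ C_j,\ R_j,\ \zb^{(j)}_{t-L},\ \yb^{(j)}_{t-L+1},\dots,\yb^{(j)}_t\big).
\]

\begin{figure}[t]
\hrule\smallskip
\textbf{Filter with window $L$, node $i$}
\smallskip\hrule
\begin{small}
\begin{enumerate}
\item[1:] Set all the stored pairs to $(\xh_0^{(i)},I)$, where $\xh_0^{(i)}$ is any deterministic vector. In each period $t\ge1$ execute 2--5.
\item[2:] For $j\in\Nc^{(i)}$ set $(\ab^{(ij)},S^{(ij)})\leftarrow(A\ab^{(ij)},\Gamma(S^{(ij)}))$.
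\item[3:] Update the node's own pair, in this order:
\begin{align*}
S^{(ii)}&\leftarrow\big((\alpha\Gamma(S^{(ii)}))^{-1}+G_i\big)^{-1},\\
\ab^{(ii)}&\leftarrow A\ab^{(ii)}+S^{(ii)}C_i^\top R_i^{-1}(\yb_t^{(i)}-C_iA\ab^{(ii)}).
\end{align*}
If $L\ge1$ and $i$ is a sensor, create the record of time $t$.
\item[4:] At each of the $\g$ steps:
\begin{enumerate}
\item[4.1:] Broadcast the fused pair \eqref{eq:fuse}. If $L\geq1$, attach the newest known record of each sensor.
\item[4.2:] Suppose that a pair $(\ub,\Sigma)$ sent by $j$ in period $s$ arrives. Unless a pair sent by $j$ at a later step has arrived, set $(\ab^{(ij)},S^{(ij)})\leftarrow(A^{t-s}\ub,\Gamma^{t-s}(\Sigma))$. Keep the newest record of each sensor.
\end{enumerate}
\item[5:] If $1\le L<t$ and a record of time greater than $t-L$ is known for every sensor, compute $\sum_j\zb^{(j)}_{t-L}$ by \eqref{eq:z}. From this estimate and the covariance $P_\infty$, run $L$ Kalman filter iterations with the known measurements of times $t-L+1,\dots,t$, and output the result. Otherwise output $\ub^{(i)}$.
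\end{enumerate}
\end{small}
\hrule
\caption{Distributed Kalman filter with stored packets.}\label{fig:alg}
\end{figure}

The algorithm has two parts.
\begin{itemize}
\item The \emph{base filter} ($L=0$) provides stability. When a link fails, the last packet received on it is predicted forward and keeps its weight in \eqref{eq:fuse}. Information is therefore diluted once per node that it crosses, however long the journey takes. Node $i$ needs only $A$, $Q$, $C_i$, $R_i$ and its incoming arcs.
\item The \emph{window} provides accuracy. It requires $G$, hence $P_\infty$, and the list of the sensors. The analysis in \cite{BCD23} similarly takes $G$ and $N$ as known. The packet length grows linearly with $L$ and with the number of sensors, but not with $t$ or $\g$.
\end{itemize}

\begin{Remark}
The ingredients are known. Rule \eqref{eq:fuse} is covariance intersection \cite{JU,BC14}. Predicted copies of old packets are used in \cite{Gupta,MS18,DoLee}. The splitting \eqref{eq:z} of the centralized filter goes back to \cite{Speyer}, and the benchmark $m_t$ corresponds to the infinite bandwidth filter of \cite{CS11}. Our contribution lies in the optimality properties of their combination.
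\end{Remark}

\section{Analysis of the filter}\label{sec:analysis}

We first bound the error for a fixed pattern and then average over the failures. Let $(\ub_t,\Sigma_t)$ be the fused pair of node $i$ at the end of period $t$. Let $\eb_t$ be the error of its output, and put
\[
\Delta_L(\g)=\limsup_{t\to\infty}\E\|\eb_t\|^2-\tr P_\infty .
\]
Since $\E[\eb_t\eb_t^\top]\ge P_t$, this number also bounds $\limsup_t\|\E[\eb_t\eb_t^\top]-P_\infty\|_F$.

\subsection{Error bounds for an arbitrary pattern}

\begin{Lemma}\label{lem:cons}
Let $(A,Q^{1/2})$ be controllable and let $\Gc$ be any digraph.
\begin{enumerate}
\item[(i)] There is $c_0\ge1$, depending only on the initial errors, such that $\E[(\xb_t-\ub_t)(\xb_t-\ub_t)^\top\mid\o]\le c_0\Sigma_t$.
\item[(ii)] If $\sup_t\E[\tr\Sigma_t]<\infty$ and almost surely every arc delivers infinitely many different packets, then $\E\|\E[\xb_t-\ub_t\mid\o]\|\to0$.
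\end{enumerate}
\end{Lemma}
See Appendix \ref{app:cons} for the proof.

Let $\Lambda$ be the set of eigenvalues of $A$ with $|\lambda|\ge1$. A set $U\subseteq\Vc$ is \emph{$\lambda$-blind} if some $v\in\Comp^n\setminus\{0\}$ satisfies $Av=\lambda v$ and $C_jv=0$ for all $j\in U$. Subsets of a $\lambda$-blind set are $\lambda$-blind. Detectability means that $\Vc$ is not $\lambda$-blind for any $\lambda\in\Lambda$. Define the age of the mode $\lambda\in\Lambda$ by
\[
\tau_\lambda(t)=\max\big\{k\in\{0,\dots,t\}:\ \{j:\tau_j(t)<k\}\text{ is $\lambda$-blind}\big\},
\]
and set
\[
\Phi_t=1+\sum_{\lambda\in\Lambda}\sum_{k=0}^{\tau_\lambda(t)}|\lambda|^{2k},\qquad
\Phi^+_t=1+\sum_{\lambda\in\Lambda}(1+\tau_\lambda(t))^{2n_\lambda-2}\sum_{k=0}^{\tau_\lambda(t)}|\lambda|^{2k}.
\]
The \emph{ancestors} of $i$ are the nodes with a directed path to $i$, including $i$.

\begin{Theorem}\label{th:path}
Let $(A,Q^{1/2})$ be controllable and let $\Gc$ be any digraph. There is $c$, independent of $\g$, such that for every pattern $\o$ and every $t\ge1$
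\begin{equation}\label{eq:lower}
c^{-1}\Phi_t\le m_t\le\E[\|\xb_t-\ub_t\|^2\mid\o]\le c_0\,\tr\Sigma_t .
\end{equation}
Suppose also that the set of ancestors of $i$ is not $\lambda$-blind for any $\lambda\in\Lambda$, as is the case under Assumptions \ref{ass:graph} and \ref{ass:system}. Then
\begin{equation}\label{eq:upper}
\tr\Sigma_t\le c\,\Phi_t^+ .
\end{equation}
If moreover all $\lambda\in\Lambda$ are semisimple, then $\Phi_t^+=\Phi_t$, and the base filter is within the factor $c_0c^2$ of $m_t$ for all $\g$, $t$ and $\o$.
\end{Theorem}
The proof is in Appendix \ref{app:path}. The next lemma, proved in Appendix \ref{app:window}, describes the effect of the window. Let $T_t$ be the largest age $\tau_j(t)$ of a sensor.

\begin{Lemma}\label{lem:window}
Let Assumptions \ref{ass:graph} and \ref{ass:system} hold.
\begin{enumerate}
\item[(i)] For each $L\ge0$ there is a deterministic sequence $\eta_t\to0$ such that, for $t>L$,
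\begin{align*}
\E[\|\eb_t\|^2\mid\o]&\le m_t+\eta_t+c_0\,\tr\Sigma_t\,\uno_{\{T_t\ge L\}},\\
\|\E[\eb_t\mid\o]\|&\le\eta_t+\|\E[\xb_t-\ub_t\mid\o]\|.
\end{align*}
\item[(ii)] If $T_t=0$, then $m_t=\tr P_t$. There are $c_1>0$ and $t_0$, independent of $\g$ and $\o$, such that $m_t-\tr P_t\ge c_1(1+m_t)$ whenever $T_t\ge1$ and $t\ge t_0$.
\end{enumerate}
\end{Lemma}
Put $W_L(\g)=c_0\limsup_t\E[\tr\Sigma_t\,\uno_{\{T_t\ge L\}}]$. For any law of $\o$, Lemma \ref{lem:window} and \eqref{eq:lower} give
\begin{equation}\label{eq:W}
\Delta_L\le\Delta^\star+W_L,\qquad
c_1\limsup_{t\to\infty}\E[(1+m_t)\uno_{\{T_t\ge1\}}]\le\Delta^\star\le W_1 .
\end{equation}
A set that contains all the sensors is not $\lambda$-blind, so $\tau_\lambda(t)\le T_t$. Fix $\beta>\max\{1,\rho(A)^2\}$. Then \eqref{eq:upper} gives, with $c$ independent of $\g$,
\begin{equation}\label{eq:beta}
\tr\Sigma_t\le c\,\beta^{T_t}.
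\end{equation}

\subsection{The minimum number of communication steps}

Let $\Fc_\lambda$ be the family of $\lambda$-blind sets that contain $i$. Let $\Fc_\star$ be the family of sets that contain $i$ and miss at least one sensor. Define
\[
r_\lambda=\max_{U\in\Fc_\lambda}r_U,\qquad r_\star=\max_{U\in\Fc_\star}r_U,
\]
where an empty maximum is $0$. Under Assumptions \ref{ass:graph}--\ref{ass:markov}, $r_\lambda\le r_\star<1$. Let $\pi_0>0$ be the smallest stationary probability of the chain.

\begin{Lemma}\label{lem:tail}
Let Assumption \ref{ass:markov} hold on any digraph. For every $r>r_\lambda$ there is $c$, independent of $\g$, such that
\[
\pi_0r_\lambda^{\g k}\le\P(\tau_\lambda(t)\ge k)\le c\,r^{\g k},\qquad1\le k\le t.
\]
The same holds with $T_t$ and $r_\star$ in place of $\tau_\lambda(t)$ and $r_\lambda$.
\end{Lemma}
The proof is in Appendix \ref{app:tail}.

\begin{Theorem}\label{th:threshold}
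Let Assumptions \ref{ass:graph}--\ref{ass:markov} hold. For all $\g\ge1$ and $L\ge0$ the following are equivalent at node $i$.
\begin{enumerate}
\item[(a)] Some protocol is mean square bounded.
\item[(b)] $|\lambda|^2r_\lambda^\g<1$ for every $\lambda\in\Lambda$.
\item[(c)] The filter of Fig.~\ref{fig:alg} is asymptotically unbiased and mean square bounded.
\end{enumerate}
\end{Theorem}
\textit{Proof}. By \eqref{eq:lower} and Lemma \ref{lem:tail},
\begin{equation}\label{eq:necessity}
c\,\E[m_t]\ge\sum_{k=1}^t|\lambda|^{2k}\,\P(\tau_\lambda(t)\ge k)\ge\pi_0\sum_{k=1}^t(|\lambda|^2r_\lambda^\g)^k ,
\end{equation}
so (a) implies (b). Assume (b). There are $\theta>1$ and, for each $\lambda\in\Lambda$, a number $r>r_\lambda$ with $|\lambda|^{2\theta}r^\g<1$. Since $\Phi_t^+\le1+\sum_\lambda(1+\tau_\lambda)^{2n}|\lambda|^{2\tau_\lambda}$, Lemma \ref{lem:tail} and \eqref{eq:upper} yield
\begin{equation}\label{eq:moment}
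\sup_t\E[(\tr\Sigma_t)^\theta]<\infty .
\end{equation}
By irreducibility, every arc almost surely works infinitely often. Now (c) follows from \eqref{eq:lower}, Lemma \ref{lem:cons}(ii) and Lemma \ref{lem:window}(i). Clearly (c) implies (a). \hfill$\Box$

\subsection{Distance from the centralized filter}

The main result says that a single finite window is nearly optimal for all $\g$.

\begin{Theorem}\label{th:main}
Let Assumptions \ref{ass:graph} and \ref{ass:system} hold.
\begin{enumerate}
\item[(i)] Under Assumption \ref{ass:markov} there is $c$ such that, for all $\varepsilon\in(0,1)$ and $L\ge c(1+\log(1/\varepsilon))$,
\[
\Delta^\star(\g)\le\Delta_L(\g)\le(1+\varepsilon)\Delta^\star(\g)\qquad\text{for every }\g\ge1 .
\]
Moreover $\lim_{\g\to\infty}\Delta^\star(\g)^{1/\g}=r_\star<1$.
\item[(ii)] If all $\lambda\in\Lambda$ are semisimple, there is $c$ such that $\Delta_L(\g)\le c\,\Delta^\star(\g)$ for every $L\ge1$, every $\g\ge1$ and every law of the pattern.
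\end{enumerate}
\end{Theorem}
The proof is in Appendix \ref{app:main}. In particular the error covariance tends to $P_\infty$ as $t$ and then $\g$ tend to infinity, as \cite[Theorem 4]{BCD23} states for the DKF. Here the failures may be asymmetric and correlated, and no protocol has a better rate.

\begin{Remark}
The constants depend on the system, the graph and the initial errors, and in (i) on the chain. Our bounds contain the factor $\prod_l\bar\nu^{(l)}$, which is at least exponential in $N$. For non-trivial Jordan blocks in $\Lambda$, the bounds \eqref{eq:lower} and \eqref{eq:upper} differ by a polynomial in the age. This has no effect under Assumption \ref{ass:markov}, but we do not claim (ii) in that case.
\end{Remark}

\subsection{Scalar packets}

The threshold and the exponent do not rely on sending more data than the DKF. Pad the packets of Fig.~\ref{fig:alg} to a fixed length $d$, and divide the steps into consecutive \emph{frames} of $B\ge d$ steps, regardless of the periods. At the start of a frame each node forms its packet $(p_1,\dots,p_d)$. At the $h$-th step of the frame it broadcasts the number $\sum_{l=1}^dp_lh^{l-1}$. This is a Reed--Solomon code \cite{RS} over the reals: any $d$ of these numbers determine the packet. A neighbor that receives at least $d$ of them treats the packet as delivered at the end of the frame. We call this the \emph{scalar filter}.

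\begin{Theorem}\label{th:scalar}
Let Assumptions \ref{ass:graph}--\ref{ass:markov} hold. If $\g$ satisfies condition (b) of Theorem \ref{th:threshold} and $L\ge0$, the scalar filter is asymptotically unbiased and mean square bounded for all sufficiently large $B$. With $L=1$ and $B=\lfloor\sqrt\g\rfloor$, its excess error $\Delta^{\rm sc}(\g)$ satisfies $\lim_{\g\to\infty}\Delta^{\rm sc}(\g)^{1/\g}=r_\star$.
\end{Theorem}
The proof is in Appendix \ref{app:scalar}.

\subsection{Link failures and attacks}

Suppose that an unknown set $F\subseteq\Vc\setminus\{i\}$ of at most $n_a$ nodes sends arbitrary packets. The attacker is omniscient: these packets may depend on $\xb_0$, on all the noises and on $\o$. It cannot change $\o$. A protocol is \emph{resilient} at $i$ if $\E\|\eb_t\|^2$ is bounded uniformly in $t$, in $F$ and in the attack.

Below, $D$ ranges over the subsets of $\Vc\setminus\{i\}$ with at most $2n_a$ elements. A superscript $D$ refers to the network from which the nodes of $D$ are deleted. For each $D$, the nodes outside $D$ run a copy of the base filter on that network, discarding packets whose matrix is not positive definite. Node $i$ thus obtains estimates $\ub_t^D$. Following the selection rule of \cite{CWH} for centralized observers, it outputs $\ub_t^{\widehat F}$, where $\widehat F$ minimizes
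\begin{equation}\label{eq:select}
\sigma_t(F')=\max_{D\supseteq F'}\|\ub_t^{F'}-\ub_t^D\|\quad\text{over }F'\subseteq\Vc\setminus\{i\},\ |F'|\le n_a .
\end{equation}
The packets now contain $O(N^{2n_a})$ pairs.

\begin{Theorem}\label{th:attack}
Let Assumptions \ref{ass:system} and \ref{ass:markov} hold, and let $\xb_0$ and the noises be Gaussian. A protocol resilient at $i$ exists if and only if
\begin{equation}\label{eq:attack}
|\lambda|^2(r_\lambda^D)^\g<1\quad\text{for all }\lambda\in\Lambda\text{ and all }D\subseteq\Vc\setminus\{i\}\text{ with }|D|\le2n_a .
\end{equation}
In that case the rule \eqref{eq:select} is resilient at $i$.
\end{Theorem}
The proof is in Appendix \ref{app:attack}.

\section{Examples}\label{sec:examples}

We use the failure model of \cite{BCD23}. If $\Fc_\lambda$ is not empty, let $k_\lambda=\min_{U\in\Fc_\lambda}|\partial U|$. Condition (b) of Theorem \ref{th:threshold} requires, for each such $\lambda\in\Lambda$,
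\begin{equation}\label{eq:iid}
\g>\frac{2\log|\lambda|}{k_\lambda\log(1/(1-p_\beta))}.
\end{equation}
Neither the Laplacian spectrum nor the noise covariances appear. If $\rho(A)\le1$, one step suffices for every $p_\beta>0$. This covers the tracking example of \cite[Section 5]{BCD23}, where the DKF is reported to diverge for $\g=1$ and $p_\beta=0.6$.

Next take a scalar system $A=a>1$ on a ring with an even number $N\geq4$ of nodes, and let node $1$ be the only sensor. At the other nodes $k_a=2$, so \eqref{eq:iid} reads $a(1-p_\beta)^\g<1$ for every $N$. By \cite[Section 4.3]{BCD23}, the mean error of the DKF evolves with the matrix
\[
aM^\g(I-be_1e_1^\top),\qquad M=I-\frac{p_\beta}{\delta}\bar{\mathcal L}>0 .
\]
Here $\bar{\mathcal L}$ is the Laplacian, $\delta>\rho(\bar{\mathcal L})=4$, $e_1$ is the first coordinate vector and $b$ is a scalar. This matrix is similar to $aM^{\g/2}(I-be_1e_1^\top)M^{\g/2}$, a symmetric rank-one perturbation of $aM^\g$. By interlacing, its largest eigenvalue is at least the second largest eigenvalue of $aM^\g$. The smallest positive eigenvalue of $\bar{\mathcal L}$ is $4\sin^2(\pi/N)$. Hence the DKF is asymptotically unbiased for all initial estimates only if
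\[
a\big(1-p_\beta\sin^2(\pi/N)\big)^\g<1,
\]
which forces $\g$ to grow at least like $N^2$. For $a=1.5$, $p_\beta=0.5$ and $N=100$, the DKF needs more than $800$ steps, while the filter of Fig.~\ref{fig:alg} needs one. By Theorem \ref{th:scalar}, one step suffices also with packets of the same size as those of the DKF.

\section{Conclusions}

For linear time-invariant systems and Markovian failures, the filter studied here is mean square bounded with the least number of steps allowed by the network. With a finite window it is also nearly optimal for every number of steps. It remains open whether the constant in Theorem \ref{th:path} can be made polynomial in $N$ with packets of the same size, and whether Theorem \ref{th:main}(ii) has an analogue with bounded packets for non-trivial Jordan blocks.

\appendix
\section{Proofs}

\subsection{Proof of Lemma \ref{lem:cons}}\label{app:cons}

Condition on $\o$, so that all the matrices are deterministic. The error of a pair $(\ab,S)$ in period $t$ is $e=\xb_t-\ab$.

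(i) Choose $c_0\ge1$ such that $\E[ee^\top]\le c_0S$ for the initial pairs. We show that each operation preserves this inequality. For a prediction this follows from $c_0ASA^\top+Q\le c_0\Gamma(S)$. For the update of a node's own pair, let $S^-=\alpha\Gamma(S)$ and let $S'$ be the new matrix. The new error is
\begin{equation}\label{eq:corr}
e'=S'(S^-)^{-1}(Ae+\fb_{t-1})-S'C_i^\top R_i^{-1}\gb_t^{(i)} ,
\end{equation}
and its second moment is at most $c_0S'(S^-)^{-1}S'+S'G_iS'\le c_0S'$. For the fusion of $\bar\nu$ pairs with errors $e_j$, the fused error is $e=\bar\nu^{-1}\Sigma\sum_jS_j^{-1}e_j$. By convexity of the square, for all $v\in\Real^n$,
\[
\E(v^\top\Sigma^{-1}e)^2\le\frac1{\bar\nu}\sum_j\E(v^\top S_j^{-1}e_j)^2\le c_0v^\top\Sigma^{-1}v .
\]
Thus $\E[ee^\top]\le c_0\Sigma$.

(ii) To a pair with mean error $b$ associate $\mu=b^\top S^{-1}b$, the least number with $bb^\top\le\mu S$. A prediction does not increase $\mu$. By \eqref{eq:corr}, the update of an own pair gives
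\[
b'b'^\top\le\frac\mu\alpha S'(S^-)^{-1}S'\le\frac\mu\alpha S',
\]
so $\mu\to0$ for own pairs. Since $\mu=\max_v(2v^\top S^{-1}b-v^\top S^{-1}v)$ is convex in $(S^{-1}b,S^{-1})$, the value of a fused pair is at most the average of the stored values. Hence all the values are bounded by the largest initial one.

Let $\bar\mu$ be the upper limit, along the steps, of the largest value of a fused pair in the network. If every arc delivers infinitely many different packets, each pair stored for a neighbor has upper limit at most $\bar\mu$. Averaging gives $\bar\mu\le(1-1/\max_l\bar\nu^{(l)})\bar\mu$, so $\bar\mu=0$.

Let $b_t$ and $\mu_t$ refer to $(\ub_t,\Sigma_t)$. Then $\|b_t\|^2\le\mu_t\tr\Sigma_t$. Averaging over $\o$ gives $(\E\|b_t\|)^2\le\E[\mu_t]\,\E[\tr\Sigma_t]$, and $\E[\mu_t]\to0$ by bounded convergence. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:path}}\label{app:path}

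The second inequality in \eqref{eq:lower} holds because $\ub_t$ is affine in \eqref{eq:data}. The third is Lemma \ref{lem:cons}(i).

\emph{Lower bound.} Since $m_t$ depends only on second moments, we may assume that the model is Gaussian. Write $\xb_0-\E\xb_0$ and each noise vector up to time $t$ as a fixed injective linear image of a separate block of a standard Gaussian vector $w$. The centered data \eqref{eq:data} and the centered state $\xb_t$ have the form $Yw$ and $Hw$. If $\Xi$ is the orthogonal projector on $\ker Y$, then
\begin{equation}\label{eq:proj}
m_t=\|H\Xi\|_F^2\ge\sum_b\frac{\|Hw_b\|^2}{\|w_b\|^2}
\end{equation}
for any nonzero, pairwise orthogonal complex vectors $w_b$ with $Yw_b=0$. We specify such vectors by the noise values that they generate; all the values not mentioned are zero.

Take a fixed nonzero $\fb_{t-1}$ in the range of $Q$, and $\gb_t^{(j)}=-C_j\fb_{t-1}$ for all $j$. All the outputs vanish, so $m_t\ge c^{-1}$.

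Now let $\lambda\in\Lambda$ have $\tau=\tau_\lambda(t)\ge n$, and put $U=\{j:\tau_j(t)<\tau\}$. Let $v$ be a unit eigenvector for $\lambda$ with $C_jv=0$ on $U$, chosen once for each of the finitely many pairs $(\lambda,U)$. By controllability, a fixed sequence of $n$ complex noise values drives the state from $0$ to $v$. For $0\le b<\lfloor\tau/n\rfloor$, let $w_b$ apply this sequence between times $t-(b+1)n$ and $t-bn$, with
\[
\gb_s^{(j)}=-C_j\xb_s\qquad\text{for all $j$ and }t-(b+1)n<s\le t-bn .
\]
All the outputs up to time $t-bn$ vanish. The later outputs of node $j$ are multiples of $C_jv$. They vanish if $j\in U$. They are not in \eqref{eq:data} if $j\notin U$, because then $t-\tau_j(t)\le t-\tau<t-bn$. Hence $Yw_b=0$. The $w_b$ have disjoint supports and the same norm, and $Hw_b=\lambda^{bn}v$. By \eqref{eq:proj}, $m_t\ge c^{-1}\sum_{b<\lfloor\tau/n\rfloor}|\lambda|^{2bn}$. On the other hand,
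\[
\sum_{k=0}^\tau|\lambda|^{2k}\le n|\lambda|^{2n}(1+|\lambda|^{2n})\sum_{b<\lfloor\tau/n\rfloor}|\lambda|^{2bn}.
\]
The terms of $\Phi_t$ with $\tau_\lambda(t)<n$ are bounded by a constant. Thus $\Phi_t\le c\,m_t$.

\emph{Transport along a journey.} Let $S_s^{(jj)}$ be the own matrix of node $j$ in period $s$, with $S_0^{(jj)}=I$, and let $\kappa=\prod_l\bar\nu^{(l)}$. We claim that for every ancestor $j$ of $i$
\begin{equation}\label{eq:transport}
\Sigma_t\le\kappa\,\Gamma^{t-s}(S_s^{(jj)})\quad\text{for some }s\text{ with }t-\tau_j(t)\le s\le t .
\end{equation}
We use two facts. First, by \eqref{eq:fuse}, at any moment $\Sigma^{(l)}\le\bar\nu^{(l)}S^{(ll')}$ for all $l'\in\Ncb^{(l)}$. This proves the claim for $j=i$. Second, if $S\le\nu S'$ with $\nu\ge1$, then $\Gamma(S)\le\nu\Gamma(S')$.

Let $j\ne i$ and $\tau_j(t)<t$. Take a journey through nodes $j=j_0,\dots,j_\ell=i$ that leaves in period $t-\tau_j(t)$ and arrives by step $t\g$. Let $k_1,\dots,k_\ell$ be its sending steps. After removing loops, its nodes are distinct. The matrix that $i$ stores for $j_{\ell-1}$ is the prediction of a fused matrix sent by $j_{\ell-1}$ at a step $k\ge k_\ell$. Before step $k$, node $j_{\ell-1}$ had received the packet sent at step $k_{\ell-1}$. So the matrix that it then stored for $j_{\ell-2}$ was the prediction of a fused matrix sent at step $k_{\ell-1}$ or later. Continuing backwards we reach a fused matrix of $j$ in a period $s\ge t-\tau_j(t)$, which is at most $\bar\nu^{(j)}S_s^{(jj)}$. By the two facts, each node $l$ of the path contributes one factor $\bar\nu^{(l)}$, and \eqref{eq:transport} follows.

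If $\tau_j(t)=t$, trace backwards along any simple path from $j$ to $i$. Either we reach $j$, or we meet a stored matrix that has never been overwritten. Such a matrix is a prediction of $I=S_0^{(jj)}$, so \eqref{eq:transport} holds in both cases.

\emph{Local bounds.} Let $\Oc_j\subseteq\Comp^n$ be spanned by the columns of $(A^\top)^kC_j^\top$, $0\le k<n$. It is invariant under $A^\top$. Let $\Xc_\lambda$ be the generalized eigenspace of $A^\top$ for $\lambda$, and let $\Xc_-$ be the sum of those with $|\lambda|<1$. Then
\begin{equation}\label{eq:local}
\sup_sv^*S_s^{(jj)}v\le c\|v\|^2\qquad\text{for }v\in\Oc_j\cup\Xc_- .
\end{equation}
Both spaces are closed under conjugation, so it suffices to check this for real $v$. The matrix $S_s^{(jj)}$ is the Kalman covariance of an auxiliary system with matrices $\sqrt\alpha A$, $C_j$, noise covariances $\alpha Q$, $R_j$ and initial covariance $I$. If $\tilde\xb_s$ is its centered state, $v^\top S_s^{(jj)}v$ is at most the mean square error of any linear estimate of $v^\top\tilde\xb_s$. For $v\in\Xc_-$ the estimate $0$ has bounded error, by the choice of $\alpha$. For $v\in\Oc_j$ we have $(A^\top)^{n-1}v\in\Oc_j$. Hence, for $s\ge n$, $v^\top\tilde\xb_s$ is a fixed combination of the last $n$ outputs plus a fixed combination of the noises of the same window. The finitely many $s<n$ only affect $c$.

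\emph{Upper bound.} Fix $\lambda\in\Lambda$ and put $\tau=\tau_\lambda(t)$. Let $J$ be the set of ancestors $j$ with $\tau_j(t)\le\tau$. This set is not $\lambda$-blind. For $\tau=t$ this is the hypothesis. For $\tau<t$ it follows from the definition of $\tau_\lambda$, since nodes that are not ancestors have age $t$.

The unobservable subspace of $(\col_{j\in J}(C_j),A)$ therefore lies in the sum of the generalized eigenspaces of $A$ for eigenvalues other than $\lambda$. The space $\Xc_\lambda$ annihilates that sum under the pairing $v^\top x$, so $\Xc_\lambda\subseteq\sum_{j\in J}\Oc_j$. The spectral projector on $\Xc_\lambda$ is a polynomial in $A^\top$, so it preserves each $\Oc_j$. Thus $\Xc_\lambda=\sum_{j\in J}(\Oc_j\cap\Xc_\lambda)$. As there are finitely many sets $J$, every $v\in\Xc_\lambda$ can be written as $\sum_{j\in J}v_j$ with $v_j\in\Oc_j\cap\Xc_\lambda$ and $\|v_j\|\le c\|v\|$.

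We have $\Gamma^h(S)=A^hS(A^\top)^h+\sum_{k<h}A^kQ(A^\top)^k$, and $(A^\top)^hv_j\in\Oc_j$. So \eqref{eq:transport} and \eqref{eq:local} give
\[
v_j^*\Sigma_tv_j\le c\sum_{k=0}^{\tau}\|(A^\top)^kv_j\|^2\le c(1+\tau)^{2n_\lambda-2}\sum_{k=0}^\tau|\lambda|^{2k}\|v\|^2 .
\]
Hence $v^*\Sigma_tv\le N\sum_jv_j^*\Sigma_tv_j\le c\,\Phi_t^+\|v\|^2$ on $\Xc_\lambda$. On $\Xc_-$ the same bound follows from $\Sigma_t\le\bar\nu^{(i)}S_t^{(ii)}$ and \eqref{eq:local}. These fixed subspaces span $\Comp^n$, which proves \eqref{eq:upper}. No constant in the proof involves $\g$. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:window}}\label{app:window}

(i) If $T_t\ge L$ the output is $\ub_t$, and Lemma \ref{lem:cons}(i) applies. Let $T_t<L<t$. For each sensor $j$, node $i$ holds the record of time $s=t-\tau_j(t)$, and $s-L\le t-L<s$. It can therefore compute $\zb_{t-L}^{(j)}$, and it knows $\yb^{(j)}_{t-L+1},\dots,\yb^{(j)}_s$.

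By \eqref{eq:z}, $\sum_j\zb_t^{(j)}$ is the steady-state centralized filter started at $0$. Since $\rho(A_C)<1$, its error $\bar\eb_t$ has mean tending to $0$ and second moment tending to $P_\infty$. Given $\o$, we have $\eb_t=K\bar\eb_{t-L}+\zeta_t$, where $\zeta_t$ has zero mean and is uncorrelated with $\bar\eb_{t-L}$. The matrix $K$ and the covariance of $\zeta_t$ depend only on the ages of the sensors, which take finitely many values.

For each such value, the conditional mean of $\eb_t$ tends to $0$. Its conditional second moment tends to the result of the $L$ Riccati iterations started at $P_\infty$. The number $m_t$ is the trace of the result of the same iterations started at $P_{t-L}$. These iterations are continuous and $P_{t-L}\to P_\infty$, which proves (i).

(ii) If $T_t=0$, the data \eqref{eq:data} contain all the measurements of all the sensors. If $T_t\ge1$, they miss $\yb_t^{(j)}$ for some sensor $j$. The best affine estimate $\xh_t^\star$ from \eqref{eq:data} is then uncorrelated with $\gb_t^{(j)}$. The centralized estimate $\xh_t^c$ equals $P_tC_j^\top R_j^{-1}\gb_t^{(j)}$ plus a term uncorrelated with $\gb_t^{(j)}$. By the orthogonality principle,
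\[
m_t-\tr P_t=\E[\|\xh_t^c-\xh_t^\star\|^2\mid\o]\ge\tr(P_tG_jP_t).
\]
The right side tends to $\tr(P_\infty G_jP_\infty)>0$. So $m_t-\tr P_t$ is bounded below by a positive constant for large $t$. Since $1+m_t=(m_t-\tr P_t)+(1+\tr P_t)$ and $\tr P_t$ is bounded, (ii) follows. \hfill$\Box$

\subsection{Proof of Lemma \ref{lem:tail}}\label{app:tail}

Let $\Fc$ be $\Fc_\lambda$ or $\Fc_\star$, and let $q=\g k$. Let $U_h$ consist of $i$ and of the nodes that have a journey to $i$ within the last $h$ steps up to step $t\g$. Then $U_q=\{j:\tau_j(t)<k\}$, so the event in the lemma is $\{U_q\in\Fc\}$.

If some $U\in\Fc$ is isolated during all these $q$ steps, then $U_q\subseteq U$, and so $U_q\in\Fc$. The probability of this isolation is at least $\pi_0$ times the sum of the entries of $\Pi_U^{q-1}$. It is therefore at least $\pi_0r_U^q$, which gives the lower bound.

For the upper bound, note that $U_{h+1}$ is obtained from $U_h$ by adding the nodes with an arc into $U_h$ that works at step $t\g-h$. Thus $U_{h+1}=U_h$ exactly when $U_h$ is isolated at that step. Mark the steps at which the set grows; there are at most $N-1$. If $U_q\in\Fc$, all the sets $U_h$ with $h\le q$ belong to $\Fc$. On each run of unmarked steps one of them is isolated throughout. Lemma \ref{lem:count} in Appendix \ref{app:count}, with $M=N-1$, concludes the proof. \hfill$\Box$

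\subsection{Proof of Theorem \ref{th:main}}\label{app:main}

(i) The filter is an affine protocol, so $\Delta^\star\le\Delta_L$. By \eqref{eq:W} and Lemma \ref{lem:tail},
\begin{equation}\label{eq:gaplow}
\Delta^\star(\g)\ge c_1\pi_0r_\star^\g .
\end{equation}
Let $r\in(r_\star,1)$, and choose $\g_1$ with $\beta r^{\g_1}\le1/2$. For $\g\ge\g_1$ and $L\ge1$, \eqref{eq:beta} and Lemma \ref{lem:tail} give
\begin{equation}\label{eq:gapup}
W_L(\g)\le c\sum_{k\ge L}(\beta r^\g)^k\le2c(\beta r^\g)^L ,
\end{equation}
with $c$ independent of $\g$ and $L$. Since $\Delta^\star\le W_1$ and $r$ is arbitrary, $\Delta^\star(\g)^{1/\g}\to r_\star$. By \eqref{eq:W}, it remains to show that $W_L(\g)\le\varepsilon\Delta^\star(\g)$ whenever $\Delta^\star(\g)$ is finite.

Suppose that $r_\star=0$. Each $\Pi_U$ with $U\in\Fc_\star$ is then nilpotent or empty. Almost surely no such $U$ is isolated for more than $|Z|$ consecutive steps. The marking in Appendix \ref{app:tail} gives $T_t<N(|Z|+1)$ almost surely, for every $\g$. So $W_L=0$ for $L\ge N(|Z|+1)$.

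Suppose that $r_\star>0$, and fix $r$ with $r_\star<r<\sqrt{r_\star}$. For $\g\ge\g_1$ and $L\ge2$, \eqref{eq:gaplow} and \eqref{eq:gapup} give
\[
\frac{W_L(\g)}{\Delta^\star(\g)}\le c\,2^{-L}\Big(\frac{r^2}{r_\star}\Big)^{\g}\le c\,2^{-L}.
\]
If $\g<\g_1$ and $\Delta^\star(\g)<\infty$, condition (a) of Theorem \ref{th:threshold} holds, and hence so does \eqref{eq:moment}. H\"older's inequality and Lemma \ref{lem:tail} give $W_L(\g)\le c\,r^{L(1-1/\theta)}$, while $\Delta^\star(\g)>0$ by \eqref{eq:gaplow}. There are finitely many such $\g$. Therefore there are $c$ and $\chi\in(0,1)$ such that $W_L(\g)\le c\chi^L\Delta^\star(\g)$ for all $L\ge2$ and all $\g$ with $\Delta^\star(\g)<\infty$. This proves (i).

(ii) By Theorem \ref{th:path}, $\tr\Sigma_t\le c\,m_t$ for all $\g$ and $\o$. Hence \eqref{eq:W} gives $W_L\le W_1\le(c_0c/c_1)\Delta^\star$, and so $\Delta_L\le(1+c_0c/c_1)\Delta^\star$. \hfill$\Box$

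\subsection{Proof of Theorem \ref{th:scalar}}\label{app:scalar}

The scalar filter is the filter of Fig.~\ref{fig:alg} run on a derived pattern $\o'$. This pattern has a delivery from the first to the last step of a frame on each arc that works at least $d$ times in that frame. It is independent of $\xb_0$ and of the noises. Thus Theorem \ref{th:path}, Lemmas \ref{lem:cons} and \ref{lem:window}, and the bounds \eqref{eq:W} and \eqref{eq:beta} apply to it. We use primes for its quantities.

Let $\Fc$ be $\Fc_\lambda$ or $\Fc_\star$. Repeat the backward construction of Appendix \ref{app:tail} for $\o'$, one frame at a time, on the last $q=\g k$ steps. Mark the following steps:
\begin{itemize}
\item those in incomplete frames, at most $2B$;
\item those in frames in which the set grows, at most $(N-1)B$;
\item in the other frames, those at which a working arc enters the current set.
\end{itemize}
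In a frame of the last kind each entering arc works fewer than $d$ times, so at most $d|\Ec|$ steps are marked. On each run of unmarked steps the current set is constant and isolated. For $r>\max_{U\in\Fc}r_U$, Lemma \ref{lem:count} gives
\begin{equation}\label{eq:frames}
\P\big(\{j:\tau'_j(t)<k\}\in\Fc\big)\le c^{1+(N+1)B}\big(c^{d|\Ec|/B}r\big)^{\g k},\qquad1\le k\le t,
\end{equation}
where $c\geq1$ is independent of $B$ and $\g$.

Under (b), take $r$ close to $r_\lambda$ and then $B$ so large that $|\lambda|^2(c^{d|\Ec|/B}r)^\g<1$, for each $\lambda\in\Lambda$. Then $\sup_t\E[\tr\Sigma_t']<\infty$ by \eqref{eq:upper} and \eqref{eq:frames}. If also $B\ge d|Z|$, then from any state each arc works $d$ times in the next frame with probability bounded away from zero. So every arc almost surely delivers infinitely many packets. The first claim follows from Lemmas \ref{lem:cons} and \ref{lem:window}, as in Theorem \ref{th:threshold}.

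Now let $L=1$, $B=\lfloor\sqrt\g\rfloor$ and $r_\star<r<r'<1$. For all large $\g$, \eqref{eq:frames} gives $\P(T_t'\ge k)\le(r')^{\g k}$ for all $k\ge1$ and all $t$. By \eqref{eq:W} and \eqref{eq:beta} applied to $\o'$, we get $\Delta^{\rm sc}\le2W_1'\le c(r')^\g$ for large $\g$. The scalar filter is also an affine protocol for $\o$, so $\Delta^{\rm sc}\ge\Delta^\star\geq c_1\pi_0r_\star^\g$. Letting $r'$ decrease to $r_\star$ concludes the proof. \hfill$\Box$

\subsection{Proof of Theorem \ref{th:attack}}\label{app:attack}

\emph{Sufficiency.} Assume \eqref{eq:attack}. In the network without $D$, the set $U$ of ancestors of $i$ is always isolated, so $r_U^D=1$. By \eqref{eq:attack} it is not $\lambda$-blind for any $\lambda\in\Lambda$. Theorem \ref{th:path} and Lemma \ref{lem:tail} then give \eqref{eq:moment} for that network.

The copies with $D\supseteq F$ receive nothing from the attacker. Hence $\psi_t=\max_{D\supseteq F}\|\xb_t-\ub_t^D\|$ has a second moment bounded uniformly in $t$, $F$ and the attack. We have $\sigma_t(\widehat F)\le\sigma_t(F)\le2\psi_t$. Taking $D=F\cup\widehat F$,
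\[
\|\xb_t-\ub_t^{\widehat F}\|\le\|\xb_t-\ub_t^D\|+\|\ub_t^D-\ub_t^{\widehat F}\|\le\psi_t+\sigma_t(\widehat F)\le3\psi_t .
\]

\emph{Necessity.} We adapt to noise and failures the usual argument of two indistinguishable executions (see \cite{CWH,MS19}). Fix a protocol and a time $t$. Split $D$ into disjoint sets $F_1$, $F_2$ of at most $n_a$ nodes each. Condition on $\o$. Let $w$ and $H$ be as in Appendix \ref{app:path}, with the noises of all $N$ nodes included in $w$. Let $Yw$ be the centered data \eqref{eq:data} of the network without $D$, and let $\Xi$ be the orthogonal projector on $\ker Y$. The reflection $w'=w-2\Xi w$ is standard Gaussian, it determines $w$, and $Yw'=Yw$.

Build two executions in parallel, one step at a time. The first is driven by $w$, and the attacked nodes $F_1$ send what they send in the second. The second is driven by $w'$, and the attacked nodes $F_2$ send what they send in the first. This is well defined because each node follows the protocol in at least one execution. Both attacks are admissible.

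Every node of $D$ sends the same packets in the two executions. By induction on the steps, the information of a node outside $D$ can differ between them only in two ways: one of its own measurements differs, or it is reached by a journey that avoids $D$ and leaves some node after a differing measurement. Since $Yw=Yw'$, neither happens to node $i$ up to the end of period $t$. Its two estimates of $\xb_t$ coincide, so its two errors differ by $2H\Xi w$. By \eqref{eq:proj},
\[
\E[\|\eb_t\|^2+\|\eb_t'\|^2\mid\o]\ge2\|H\Xi\|_F^2=2m_t^D .
\]
Averaging over $\o$, one of the two attacks causes a mean square error of at least $\E[m_t^D]$. If \eqref{eq:attack} fails for $D$, this is unbounded in $t$ by \eqref{eq:necessity}, which holds on any digraph. \hfill$\Box$

\section{A result on isolation times of Markovian graphs}\label{app:count}

\begin{Lemma}\label{lem:count}
Let Assumption \ref{ass:markov} hold, let $\Fc$ be a family of subsets of $\Vc$, and let $r>\max_{U\in\Fc}r_U$. For $q$ given consecutive steps and $M\ge0$, consider the following event: at most $M$ of the steps can be marked so that, on each run of unmarked steps, some $U\in\Fc$ is isolated throughout. Its probability is at most $c^{M+1}r^q$, where $c\ge1$ does not depend on $q$, $M$ or the position of the steps.
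\end{Lemma}
\textit{Proof}. Choose $\vartheta\in(0,1)$ such that $r_1=r-\vartheta>\max_{U\in\Fc}r_U$. By Gelfand's formula there is $c_2\ge1$ such that, from any state and for any $\ell\geq0$, the probability that some $U\in\Fc$ is isolated during the next $\ell$ steps is at most $c_2r_1^\ell$. A given set of $k$ marked steps leaves at most $k+1$ runs, of total length $q-k$. By the Markov property, it has the required property with probability at most $c_2^{k+1}r_1^{q-k}$. Summing over the marked sets,
\[
\sum_{k\le M}\binom qkc_2^{k+1}r_1^{q-k}\le c_2\Big(\frac{c_2}\vartheta\Big)^M\sum_{k=0}^q\binom qk\vartheta^kr_1^{q-k}=c_2\Big(\frac{c_2}\vartheta\Big)^Mr^q .
\]
The claim holds with $c=c_2/\vartheta$. \hfill$\Box$

\end{document}
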